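# The Price of Faster Rates in Input Dimension: Tight $\mathcal L^q$ Bounds for Gaussian Radial Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The unit ball in variation with respect to the Gaussians $e^{-b|x-y|^2}$ of one fixed width $b$ is approximated in $\mathcal L^q(\mathbb R^d)$, $2\le q<\infty$, by networks with $n$ such units. For all $d$ and $n$, the worst-case error is determined by a closed formula up to a factor $O(\sqrt q\,d^7)$. The formula gives, with the same precision, the best $\xi(d)$ in a bound $\xi(d)n^{-\theta}$. The largest possible exponent is $\theta=1-1/q$. For $q>2$, every exponent above the known value $1/2$ forces $\xi(d)$ to exceed the norm of one unit by a factor exponential in $d$. At $\theta=1-1/q$, this exponential factor is the reciprocal of the sharp Hausdorff–Young constant. Each exponent has a critical width for tractability, which moves from $\pi/q$ to $\pi(1-1/q)^{q-1}$ as $\theta$ goes from $1/2$ to $1-1/q$. For $d\ge30$ and $n\le d^d$, the lower bound also holds for networks of arbitrary radial or ridge units with locally bounded profiles.**

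***Index Terms*—Gaussian radial networks, high-dimensional approximation, lower bounds, model complexity, tractability.**

## I. Introduction

The accuracy of a one-hidden-layer network depends both on the number $n$ of its units and on the number $d$ of its inputs. Kainen, Kůrková, and Sanguineti [1] studied this joint dependence through upper bounds of the form

$$\xi(d)\,\kappa(n).\tag{1}$$

They called approximation *tractable* when $\xi$ is polynomially bounded, and *hyper-tractable* when $\xi(d)\to0$.

One of their examples is the dictionary of Gaussians $e^{-b|x-y|^2}$ with fixed $b$. The targets form its closed symmetric convex hull. In $\mathcal L^2(\mathbb R^d)$, the Maurey–Jones–Barron theorem (see [2]) gives the bound $(\pi/2b)^{d/4}n^{-1/2}$ [1, Cor. 3], which changes character at $b=\pi/2$. For $q>2$, the corresponding estimate [1, Cor. 1(ii)] is a constant multiple of $(\pi/qb)^{d/2q}n^{-1/q}$. Its first factor is the $\mathcal L^q$-norm of one unit.

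Other work suggests that the second factor can be improved. Donahue *et al.* [3] obtained $n^{-1/2}$ for every bounded dictionary in $\mathcal L^q$, $2\le q<\infty$, at the cost of a factor $O(\sqrt q)$. In the supremum norm, Phillips and Tai [4] obtained $O(\sqrt{d\log n}/n)$ for Gaussians, with later refinements in [5], [6].

Since one factor in (1) might be improved at the expense of the other, tightness means describing all feasible pairs $(\xi,\kappa)$. We do so for this dictionary and every $2\le q<\infty$, up to a factor polynomial in $d$. We find the error itself, uniformly in $d$ and $n$. For $q>2$ it is not of the form (1), even up to such a factor. It is the lower envelope of a continuum of factorized bounds, whose exponents fill the interval $[1/2,\,1-1/q]$. To our knowledge, this joint dependence was not known for any $2<q<\infty$.

Several of our tools are borrowed. The upper bound halves a network repeatedly by choosing signs, as in [4]. The signs come from [7], and the kernel is split into two convolution factors, as in kernel thinning [8]. The cost of one halving is controlled by an inequality for orthonormal functions of the type introduced in [9]. To get its sharp constant, we use Lieb's doubling argument [10], iterated as in [11], and an inequality of King [12]. Results on Gaussian optimizers for related Schatten-norm problems appear in [13], [14], and we claim no novelty for this method. The lower bound uses Maiorov's idea of counting sign patterns [15]. We apply it to targets chosen so that the two bounds meet.

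Section II states the main theorem. Section III gives an upper bound for general dictionaries, and Section IV specializes it to Gaussians. Lower bounds are proved in Section V. Section VI describes the feasible factorized bounds and the critical widths. Section VII contains remarks.

## II. Worst-Case Errors of Gaussian Networks

We write $\|\cdot\|_q$ for the norm of $\mathcal L^q(\mathbb R^d)$, $|x|$ for the Euclidean norm, and $q'=q/(q-1)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

*Definition 1:* For a bounded set $G\subset\mathcal L^q(\mathbb R^d)$, let $B(G)$ be the closed convex hull of $G\cup-G$, i.e., the unit ball in $G$-variation. Let $\mathrm{span}_nG$ consist of all linear combinations of at most $n$ elements of $G$, with $\mathrm{span}_0G=\{0\}$. Put

$$\delta(G,n):=\sup_{f\in B(G)}\ \inf_{g\in\mathrm{span}_nG}\|f-g\|_q .$$

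Let $G_d(b):=\{e^{-b|\cdot-y|^2}\mid y\in\mathbb R^d\}$. As in [1], $b>0$ is called the width, although larger $b$ gives narrower units. Each unit has norm $(\pi/qb)^{d/2q}$. By dilation,

$$\delta(G_d(b),n)=(\pi/b)^{d/2q}\,\delta(G_d(\pi),n),$$

so in the proofs we take $b=\pi$.

For $t\ge0$, with $0^0=1$, define

$$h(t):=\frac{(1+t)^{1+t}}{t^t},\qquad
\Phi(t):=\left[\frac{(t+1/q)^{t+1/q}}{(q')^{1/q'}\,(t+1/q')^{t+1/q'}}\right]^{1/2}.$$

The function $h$ increases from $1$ to $\infty$. Let $t_n=t_n(d)$ be the solution of $h(t_n)^d=n$, and put

$$E(d,n):=\Phi(t_n)^d\,n^{-1/2}.$$

*Theorem 1:* For all $2\le q<\infty$, $b>0$, and positive integers $d,n$,

$$c\,d^{-7}E(d,n)\ \le\ (b/\pi)^{d/2q}\,\delta(G_d(b),n)\ \le\ 16\sqrt q\,E(d,n).$$

For $q=2$, $\Phi$ is the constant $2^{-1/4}$, and the upper bound follows from [1, Cor. 3]. For $q>2$ we use the notation

$$p:=\frac q{q-2},\qquad \sigma(t):=\log\frac{t+1/q'}{t+1/q},\qquad a(t):=\frac{\log(1+1/t)}{\sigma(t)}\quad(t>0).$$

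Thus $p$ is conjugate to $q/2$, and $\frac12+\frac1{2p}=\frac1{q'}$, $\frac12-\frac1{2p}=\frac1q$. Let $\Psi:=\Phi h^{-1/2}$, so that $E(d,n)=\Psi(t_n)^d$.

*Lemma 1:* Let $q>2$.

(i) For $t>0$, $a(t)>p$ and $(\log\Phi)'=-(\log h)'/(2a)$. Also, $a(t)\to\infty$ as $t\to0$.

(ii) $\Phi h^{1/2p}$ is nondecreasing, with value $q^{-1/2q}$ at $0$ and limit $(q')^{-1/2q'}$ at $\infty$. At $t>0$ it is at least $e^{-1/2t}$ times this limit.

(iii) $\Psi(\tau)\ge\Psi(t)\min\{1,h(t)/h(\tau)\}$ for all $t,\tau\ge0$.

Parts (ii) and (iii) also hold for $q=2$, with $1/p=0$.

*Proof:* Differentiation gives $(\log\Phi)'=-\sigma/2$ and $(\log h)'=\log(1+1/t)$. The numbers $p\sigma(t)$ and $\log(1+1/t)$ are the averages of $s\mapsto1/(t+s)$ over the concentric intervals $[1/q,1/q']$ and $[0,1]$. By strict convexity, the first is smaller. Since $\sigma(0)$ is finite, (i) follows.

The difference of the two averages is at most $\frac1t-\frac1{t+1}$. So the derivative of $\log(\Phi h^{1/2p})$ is positive, and its integral over $[t,\infty)$ is at most $1/2t$. The limit follows from $(t+x)^{t+x}\sim t^t(et)^x$. This proves (ii).

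Part (iii) holds because $\Psi$ decreases and $\Psi h$ increases. The case $q=2$ is immediate. ■

## III. Upper Bounds for General Dictionaries

We use the following result [7, Th. 1.3]. For vectors $v_1,\dots,v_M$ of norm at most $1$ in a real Hilbert space, there are random signs $\epsilon_i$ such that, for every vector $u$,

$$\mathbb E\exp\Big\langle \sum_i\epsilon_iv_i,\,u\Big\rangle\le\exp(20\|u\|^2).\tag{2}$$

*Theorem 2:* Let $2\le q<\infty$, let $U$ be a subset of the unit ball of a real Hilbert space $\mathcal H$, and let $T:\mathcal H\to\mathcal L^q(\mathbb R^d)$ be linear. Suppose that $A>0$, $\theta\in[1/2,1]$, and that every finite orthonormal system $u_1,\dots,u_N$ satisfies

$$\Big\|\Big(\sum_{j=1}^N(Tu_j)^2\Big)^{1/2}\Big\|_q\le A\,N^{1-\theta}.\tag{3}$$

Then $\delta(T(U),n)\le16\sqrt q\,A\,n^{-\theta}$ for all $n\ge1$.

*Proof:* If a random variable satisfies $\mathbb Ee^{zX}\le e^{z^2s^2/2}$ for all real $z$, then $\mathbb E|X|^q\le(qs^2)^{q/2}$. Indeed, apply $|X|^q\le(q/ez)^qe^{z|X|}$ with $z=\sqrt q/s$.

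Let $v_1,\dots,v_M\in U\cup-U$ with $M\le N$, and let $(u_j)$ be an orthonormal basis of their span. Put $Z=\sum_i\epsilon_iv_i$, with signs as in (2). For almost every $x$, the variable $TZ(x)=\sum_j\langle Z,u_j\rangle Tu_j(x)$ satisfies the above condition with $s^2=40\sum_jTu_j(x)^2$. Integrating over $x$ and using (3), we find signs for which

$$\Big\|\sum_i\epsilon_iTv_i\Big\|_q\le\sqrt{40q}\,A\,N^{1-\theta}.$$

Reversing all signs if necessary, assume that at most half of them equal $-1$. Since

$$\frac1N\sum_iTv_i-\frac2N\sum_{\epsilon_i=-1}Tv_i=\frac1N\sum_i\epsilon_iTv_i,$$

a sum of at most $N$ terms with weights $1/N$ is within $\sqrt{40q}\,AN^{-\theta}$ of a sum of at most $N/2$ terms with weights $2/N$.

Sums of the first kind with $N=2^Ln$, $L\ge1$, are dense in $B(T(U))$. After $L$ halvings, at most $n$ terms remain. The total error is at most

$$\sqrt{40q}\,An^{-\theta}\sum_{j\ge1}2^{-j/2}\le16\sqrt q\,An^{-\theta}.\qquad■$$

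For $q>2$, the square of the left side of (3) is the supremum of

$$\int V\sum_j(Tu_j)^2\quad\text{over}\quad 0\le V\in\mathcal L^1\cap\mathcal L^p,\ \ \|V\|_p\le1.\tag{4}$$

Such integrals can be estimated by Schatten norms, denoted $\|\cdot\|_{S^a}$. A first application covers general convolution kernels. We use the Fourier transform $\hat K(\omega)=\int K(x)e^{-2\pi ix\cdot\omega}dx$.

*Corollary 1:* Let $2<q<\infty$, and let $K$ be a real function with $\hat K\in\mathcal L^{q'}(\mathbb R^d)$. The set $G$ of its translates satisfies

$$\delta(G,n)\le16\sqrt q\,\|\hat K\|_{q'}\,n^{-1/q'}.$$

*Proof:* Normalize $\|\hat K\|_{q'}=1$. Let $U\subset\mathcal L^2$ consist of the translates of the function with transform $|\hat K|^{q'/2}$. Let $T$ be the Fourier multiplier $m=\hat K|\hat K|^{-q'/2}$, with $m=0$ where $\hat K=0$. Then $G=T(U)$, the elements of $U$ are unit vectors, and $\|m\|_{2p}=1$.

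The Kato–Seiler–Simon inequality [16, Th. 4.1] states that $\|V^{1/2}T\|_{S^{2p}}\le\|V^{1/2}\|_{2p}\|m\|_{2p}$. By Hölder's inequality for singular values, the integral in (4) is at most $N^{1-1/p}=N^{2/q}$. So (3) holds with $A=1$ and $\theta=1/q'$. ■

## IV. Upper Bounds for Gaussian RBF Networks

For the intermediate exponents we need a sharp constant. Fix $\lambda>0$ and put $\phi_x(z):=\lambda^{-d/2}e^{-\pi|z-x|^2/\lambda}$. Let $\Pi_x$ be the operator $u\mapsto\langle u,\phi_x\rangle\phi_x$ on $\mathcal L^2(\mathbb R^d)$. For integrable $V$, let

$$M_V:=\int V(x)\,\Pi_x\,dx .$$

This is a trace-class operator. It is positive when $V\ge0$, and it is monotone in $V$.

*Theorem 3:* Let $1<p<a<\infty$. Let $R$ be the supremum of $\|M_V\|_{S^a}/\|V\|_p$ over centered Gaussian functions $V$ of one variable. Then for every $d$ and every $0\le V\in\mathcal L^1\cap\mathcal L^p(\mathbb R^d)$,

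$$\|M_V\|_{S^a}\le R^d\,\|V\|_p .$$

*Proof: Step 1 (separating variables).* For finitely many points $x_j$ and positive trace-class operators $A_j$, King's inequality [12] reads

$$\Big\|\sum_j\Pi_{x_j}\otimes A_j\Big\|_{S^a}\le\Big\|\sum_j\|A_j\|_{S^a}\Pi_{x_j}\Big\|_{S^a}.\tag{5}$$

We recall its proof. By approximation, we may take the $A_j$ to be nonzero matrices. Write $A_j=\omega_jD_j$ with $\|D_j\|_{S^a}=1$. Let $D=\bigoplus_jD_j$, and let $P$ be the Gram matrix of the vectors $\sqrt{\omega_j}\,\phi_{x_j}$. The two operators in (5) have the same nonzero eigenvalues as $D^{1/2}(P\otimes I)D^{1/2}$ and $P$, respectively. The Lieb–Thirring trace inequality [17] gives

$$\operatorname{tr}\big(D^{1/2}(P\otimes I)D^{1/2}\big)^a\le\operatorname{tr}\big(D^a(P^a\otimes I)\big)=\sum_j(P^a)_{jj}=\operatorname{tr}P^a,$$

which is (5).

Now let $V\ge0$ be integrable on $\mathbb R^{d_1}\times\mathbb R^{d_2}$, and put $W(x)=\|M_{V(x,\cdot)}\|_{S^a}$. Partition a large cube in $\mathbb R^{d_1}$ into small cells $Q_j\ni x_j$. Apply (5) to $A_j=\int_{Q_j}M_{V(x,\cdot)}dx$, noting that $\|A_j\|_{S^a}\le\int_{Q_j}W$. The map $x\mapsto\Pi_x$ is bounded and uniformly continuous in trace norm, so in the limit

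$$\|M_V\|_{S^a}\le\|M_W\|_{S^a}.\tag{6}$$

Fix $\varepsilon>0$ and let $w(x)=e^{-\varepsilon|x|^2}$ in every dimension. Let $R_{\varepsilon,d}$ be the supremum of $\|M_{wV}\|_{S^a}$ over $V\ge0$ on $\mathbb R^d$ with $\|V\|_p\le1$. It is finite by Hölder's inequality. By (6) and monotonicity,

$$\|M_{wV}\|_{S^a}\le R_{\varepsilon,d_2}\,\|M_{wV_1}\|_{S^a},\qquad V_1(x):=\|V(x,\cdot)\|_p.\tag{7}$$

Hence $R_{\varepsilon,d}\le R_\varepsilon^d$, where $R_\varepsilon:=R_{\varepsilon,1}$.

*Step 2 (a maximizer in one variable).* The function $x\mapsto w(x)\Pi_x$ can be approximated by step functions in $\mathcal L^{p'}(\mathbb R;S^1)$. So $V\mapsto M_{wV}$ is a compact map from $\mathcal L^p(\mathbb R)$ to $S^1$. A weak limit of a maximizing sequence therefore gives $V\ge0$ with $\|V\|_p=1$ and $\|M_{wV}\|_{S^a}=R_\varepsilon$.

Put $Q=(M_{wV}/R_\varepsilon)^{a-1}$ and $F(x)=w(x)\langle Q\phi_x,\phi_x\rangle$. The operator $Q$ has norm $1$ in the dual of $S^a$. So for all $0\le\tilde V\in\mathcal L^p$,

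$$\int\tilde VF=\operatorname{tr}(QM_{w\tilde V})\le R_\varepsilon\|\tilde V\|_p,$$

with equality at $\tilde V=V$. By the equality case of Hölder's inequality, $V^p$ is proportional to $F^{p'}$. As $F/w$ is bounded, $V^p$ is a probability density with finite variance.

*Step 3 (doubling).* Let

$$V^\#(x,y)=V\Big(\frac{x+y}{\sqrt2}\Big)V\Big(\frac{x-y}{\sqrt2}\Big).$$

Orthogonal maps of $\mathbb R^2$ preserve $w$ and permute the functions $\phi_x$. Hence $M_{wV^\#}$ is unitarily equivalent to $M_{wV}\otimes M_{wV}$, and its norm is $R_\varepsilon^2$. By (7), the function $x\mapsto\|V^\#(x,\cdot)\|_p$ is again a maximizer. Its $p$th power is the density of $(X_1+X_2)/\sqrt2$, where the $X_i$ are independent with density $V^p$.

By iteration, $\rho_j^{1/p}$ is a maximizer, where $\rho_j$ is the density of $2^{-j/2}(X_1+\dots+X_{2^j})$. Let $\nu_j$ be the normal density with the same mean and variance as $\rho_j$. For independent, identically distributed variables with a density and finite variance, the central limit theorem holds in total variation [18]. Thus

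$$\|\rho_j^{1/p}-\nu_j^{1/p}\|_p^p\le\|\rho_j-\nu_j\|_1\to0.$$

By monotonicity and translation invariance,

$$R_\varepsilon=\|M_{w\nu_j^{1/p}}\|_{S^a}+o(1)\le\|M_{\nu_j^{1/p}}\|_{S^a}+o(1)\le R+o(1).$$

So $R_{\varepsilon,d}\le R^d$. Letting $\varepsilon\to0$ finishes the proof. ■

*Proof of the upper bound in Theorem 1:* Let $q>2$. For $n=1$, the zero network suffices, since $\Phi(0)^d$ is the norm of one unit. For $n\ge2$, put

$$t=t_n,\qquad a=a(t),\qquad\sigma=\sigma(t),\qquad\lambda=1-q'/2=1/(p+1).$$

By Lemma 1(i), Theorem 3 applies.

We first compute $R$. Let $V(x)=e^{-2\pi\alpha x^2}$, and define $s>0$ by $\cosh s=1+2\lambda\alpha$. The operator $M_V$ has the same nonzero eigenvalues as the kernel $V(x)^{1/2}\langle\phi_x,\phi_y\rangle V(y)^{1/2}$. Dilation by $\sqrt{2\lambda}$ turns this kernel into

$$\exp\big(-\pi[(x^2+y^2)\cosh s-2xy]\big).$$

By Mehler's formula, its eigenvalues are $e^{-(j+1/2)s}$, $j\ge0$. We have $\|V\|_p=(2p\alpha)^{-1/2p}$, $\lambda\alpha=\sinh^2(s/2)$, and $2p/\lambda=4p^2/q'$. Therefore

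$$\frac{\|M_V\|_{S^a}}{\|V\|_p}=(q')^{-1/2p}\,\frac{\big(2p\sinh(s/2)\big)^{1/p}}{\big(2\sinh(as/2)\big)^{1/a}}.\tag{8}$$

The derivative of (8) has the sign of $\tanh(as/2)/\tanh(s/2)-p$. The quotient here is strictly decreasing, as its logarithmic derivative is $a/\sinh(as)-1/\sinh s<0$. It equals $p$ at $s=\sigma$, because

$$\coth(a\sigma/2)=2t+1,\qquad\coth(\sigma/2)=p(2t+1).$$

So (8) is largest at $s=\sigma$, and

$$R=(q')^{-1/2p}\,\big[(t+1/q)(t+1/q')\big]^{-1/2p}\,\big[t(t+1)\big]^{1/2a}.\tag{9}$$

Let $\psi_y(z)=(1-\lambda)^{-d/2}e^{-\pi|z-y|^2/(1-\lambda)}$. Then $\langle\psi_y,\phi_x\rangle=e^{-\pi|x-y|^2}$ and $\|\psi_y\|_2=(q')^{-d/4}$. Hence $G_d(\pi)=T(U)$, where

$$U=\{(q')^{d/4}\psi_y\mid y\in\mathbb R^d\},\qquad Tu(x)=(q')^{-d/4}\langle u,\phi_x\rangle.$$

By Theorem 3, the integral in (4) equals

$$(q')^{-d/2}\sum_{j=1}^N\langle M_Vu_j,u_j\rangle\le(q')^{-d/2}R^dN^{1-1/a}.$$

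Theorem 2, with $\theta=\frac12+\frac1{2a}$ and $n=h(t)^d$, now gives

$$\delta(G_d(\pi),n)\le16\sqrt q\,\big[(q')^{-1/2}R\,h(t)^{-1/a}\big]^{d/2}n^{-1/2}.$$

Finally,

$$[t(t+1)]^{1/2a}h(t)^{-1/a}=\Big(\frac t{t+1}\Big)^{(t+1/2)/a}=\Big(\frac{t+1/q}{t+1/q'}\Big)^{t+1/2}.$$

Together with (9), this shows that $(q')^{-1/2}R\,h(t)^{-1/a}=\Phi(t)^2$. ■

## V. Lower Bounds

Give the sphere $\mathcal S^{d-1}$ its normalized measure. A function on it is *zonal* if it has the form $\omega\mapsto F(\omega\cdot e)$ with $e\in\mathcal S^{d-1}$. For $d\ge3$, the homogeneous harmonic polynomials of degree $k$ form a space of dimension $N_k\ge\binom{k+d-2}{d-2}$.

*Lemma 2:* Let $d\ge3$, $k\ge1$, $n\ge1$, and

$$N_k\ge100\,(d+1)\,n\log(k+2).\tag{10}$$

There is a homogeneous harmonic polynomial $Y$ of degree $k$, with norm $1$ in $\mathcal L^2(\mathcal S^{d-1})$, whose distance in that space from every sum of $n$ bounded zonal functions is at least $1/2$.

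*Proof:* Put $N=N_k$, and let $Y_1,\dots,Y_N$ be a real orthonormal basis of the harmonics of degree $k$. By the Funk–Hecke formula, the inner product of a sum of $n$ zonal functions with $Y_j$ is

$$P_j=\sum_{i=1}^n\mu_iY_j(e_i),$$

where the numbers $\mu_i$ and the axes $e_i$ do not depend on $j$. The $P_j$ are polynomials of degree $k+1$ in $D=n(d+1)$ real variables.

By Warren's theorem, in the form [19, Cor. 2.1], $N\ge D$ such polynomials produce at most $(8e(k+1)N/D)^D$ sign vectors in $\{-1,0,1\}^N$. For $x=N/D\ge100\log(k+2)$, we have $8\log x\le x/2$ and $8\log(8e(k+1))<x/2$. So there are fewer than $e^{N/8}$ sign vectors.

By Hoeffding's inequality, a uniformly random $\epsilon\in\{-1,1\}^N$ differs from a given sign vector in fewer than $N/4$ places with probability at most $e^{-N/8}$. Hence some $\epsilon$ differs from each of them in at least $N/4$ places. At every such place, $|N^{-1/2}\epsilon_j-P_j|\ge N^{-1/2}$. By Bessel's inequality, $Y=N^{-1/2}\sum_j\epsilon_jY_j$ has the required property. ■

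A *radial or ridge unit* is a function $F(|x-y|)$ or $F(v\cdot x)$, where the profile $F$ is Borel and locally bounded. Profiles may differ from unit to unit. These units include Gaussians of all widths and perceptrons with any such activation.

*Theorem 4:* Let $2\le q<\infty$, $b>0$, $d\ge30$, and $1\le n\le d^d$. There is $f\in B(G_d(b))$ such that every sum $g$ of $n$ radial or ridge units satisfies

$$\|f-g\|_q\ge c\,d^{-7}(\pi/b)^{d/2q}E(d,n).$$

*Proof:* Take $b=\pi$. Let $k$ be the least nonnegative integer satisfying (10). Since $N_0=1$, we have $k\ge1$. Also $k\le d^2$, because for $d\ge30$

$$N_{d^2}\ge d^{2d-4}/d!\ge d^{d-5}e^{d-1}\ge100(d+1)d^d\log(d^2+2).$$

Put $\tau=k/d$. The largest term of a binomial distribution and the minimality of $k$ give

$$h(\tau)^d\le(k+d+1)\binom{k+d}{d}\le\frac{(k+d+1)^3}{d}\,N_{k-1}\le C\,d^7n.\tag{11}$$

For $r\ge1$ and $s>0$, let $I_r(s)$ be the $\mathcal L^r$-norm of $|x|^ke^{-\pi s|x|^2}$. In polar coordinates,

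$$I_r(s)^r=\pi^{d/2}(\pi rs)^{-(d+kr)/2}\,\frac{\Gamma((d+kr)/2)}{\Gamma(d/2)}.$$

By Stirling's formula, up to absolute constant factors,

$$I_r(s)\asymp(1+r\tau)^{-1/2r}\Big(\frac d{2\pi e}\Big)^{k/2}\Big(\frac{\tau+1/r}{s}\Big)^{d(\tau+1/r)/2}.\tag{12}$$

Take $Y$ from Lemma 2, and put

$$s=\frac1{q'\tau},\qquad w(y)=\frac{Y(y)e^{-\pi s|y|^2}}{I_1(s)}.$$

Then $\|w\|_1\le1$, so $f:=e^{-\pi|\cdot|^2}*w$ belongs to $B(G_d(\pi))$. Completing the square and using the mean value property of $Y$, we get

$$f(x)=\frac{(1+s)^{-k-d/2}}{I_1(s)}\;Y(x)\,e^{-\pi s|x|^2/(1+s)}.$$

On every sphere centered at the origin, $f$ is a multiple of $Y$, while $g$ is a sum of $n$ bounded zonal functions. Apply Lemma 2 on each sphere, use $q\ge2$, and integrate over the radius. This gives

$$\|f-g\|_q\ge\frac12\,(1+s)^{-k-d/2}\,\frac{I_q(s/(1+s))}{I_1(s)}.$$

By (12) and the inequality $(1+q\tau)^{1/q}\le1+\tau$, the right side is at least

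$$c\left[\frac{(\tau+1/q)^{\tau+1/q}}{(\tau+1)^{\tau+1}}\cdot\frac{s^{1/q'}}{(1+s)^{\tau+1/q'}}\right]^{d/2}=c\,\Psi(\tau)^d.$$

The equality follows by substituting $s=1/(q'\tau)$. By Lemma 1(iii) and (11), $\Psi(\tau)^d\ge c\,d^{-7}\Psi(t_n)^d$. ■

For larger networks we return to the dictionary $G_d(\pi)$ and place copies of a hard target far apart. Since output weights are unbounded, it has to be shown that distant units cannot help.

*Lemma 3:* Let $1<q<\infty$, $d\ge1$, and $\delta_n:=\delta(G_d(\pi),n)$. If $m\ge0$ and $n,J\ge1$ are integers with $2n\le J(m+1)$, then

$$\delta_n\ge2^{-1/q}J^{-1/q'}\delta_m.$$

In particular,

$$\delta_n\ge\tfrac12\,q^{-d/2q}\,n^{-1/q'},\qquad\text{and}\qquad\delta_n\ge\tfrac13\,(m/n)^{1/q'}\delta_m\ \ \text{for }1\le m\le n.\tag{13}$$

*Proof:* First consider $g\in\mathrm{span}_nG_d(\pi)$ whose centers have first coordinates $z_i\in[-\rho,\rho]$. On a line parallel to the first axis, $g=e^{-\pi x_1^2}u(x_1)$, where

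$$\prod_{i=1}^n\Big(\frac d{dx_1}-2\pi z_i\Big)u=0.$$

The parameters $z_i$ and the normalized initial data of this equation range over a compact set, and no nonzero solution vanishes on $[-1,1]$. So the initial data at $0$ are bounded by a multiple of $\|u\|_{\mathcal L^q[-1,1]}$. Gronwall's inequality then gives

$$|u(x_1)|\le Ke^{K|x_1|}\|u\|_{\mathcal L^q[-1,1]},\qquad K=K(n,\rho,q).$$

Integrating over all these lines, we obtain

$$\|g\|_{\mathcal L^q(|x_1|>T)}\le\eta(T)\,\|g\|_q,\tag{14}$$

where $\eta$ depends only on $n,\rho,q$ and $\eta(T)\to0$ as $T\to\infty$.

Fix $f_0\in B(G_d(\pi))$, and let $\Delta$ be its distance from $\mathrm{span}_mG_d(\pi)$. With $e_1$ the first coordinate vector, put

$$f_L=\frac1J\sum_{j=1}^Jf_0(\cdot-jLe_1)\in B(G_d(\pi)).$$

Choose $g_L\in\mathrm{span}_nG_d(\pi)$ with $\|f_L-g_L\|_q\le\delta_n+1/L$. The norms $\|g_L\|_q$ are bounded.

Consider the first coordinates of the $n$ centers of $g_L$ together with the $J$ numbers $jL$. Along a subsequence $L\to\infty$, they split into groups with bounded diameters and with mutual distances tending to infinity. Each group contains at most one of the numbers $jL$. Center on the groups disjoint slabs, orthogonal to $e_1$, whose widths tend to infinity.

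By (14), the partial sum of $g_L$ over a group has only a fraction $o(1)$ of its norm outside its own slab. Looking at the slab of the partial sum with the largest norm, we see that all partial sums are bounded. So their norms outside their own slabs tend to zero.

It follows that, on the slab containing $x_1=jL$, the norm of $f_L-g_L$ is

$$\|J^{-1}f_0(\cdot-jLe_1)-g_{L,j}\|_q+o(1),$$

where $g_{L,j}$ is the partial sum of that group. At most $n/(m+1)\le J/2$ of these $J$ groups have more than $m$ centers. Each of the others contributes at least $\Delta/J-o(1)$. Hence $\delta_n^q\ge(J/2)(\Delta/J)^q$, and we take the supremum over $f_0$.

For the first part of (13), take $m=0$ and $J=2n$. For the second, take $J=\lceil2n/m\rceil\le3n/m$. ■

*Proof of the lower bound in Theorem 1:* By Lemma 1(ii),

$$n^{1/q'}E(d,n)=(\Phi h^{1/2p})(t_n)^d\le(q')^{-d/2q'}\le1.\tag{15}$$

For $d<30$, the claim follows from (15), the first part of (13), and $q^{1/q}\le e^{1/e}$. For $d\ge30$ and $n\le d^d$, it follows from Theorem 4.

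Let $d\ge30$ and $n>m:=d^d$. Since $d=h(t_m)\le e(1+t_m)$, we have $t_m\ge d/4$. Lemma 1(ii) then gives $m^{1/q'}E(d,m)\ge e^{-2}(q')^{-d/2q'}$. By (13), Theorem 4, and (15),

$$\delta_n\ge c\,d^{-7}(m/n)^{1/q'}E(d,m)\ge c\,e^{-2}d^{-7}E(d,n).\qquad■$$

## VI. Tractability and Critical Widths

*Definition 2:* The *best factor* for the exponent $\theta\ge0$ is

$$\xi_\theta(d,b):=\sup_{n\ge1}n^\theta\,\delta(G_d(b),n).$$

For $0\le\theta\le1/q'$, the *critical width* is

$$b_q(\theta):=\pi\,\sup_{t\ge0}\big[\Phi(t)\,h(t)^{\theta-1/2}\big]^{2q}.$$

*Corollary 2:* Let $2\le q<\infty$, $b>0$, and $d\ge1$. If $\theta>1/q'$, then $\xi_\theta(d,b)=\infty$. If $0\le\theta\le1/q'$, then

$$c\,d^{-7}\Big(\frac{b_q(\theta)}b\Big)^{d/2q}\le\xi_\theta(d,b)\le16\sqrt q\,\Big(\frac{b_q(\theta)}b\Big)^{d/2q}.$$

For $\theta\le1/2$, $b_q(\theta)=\pi/q$. For $q>2$, the function $b_q$ is continuous and strictly increasing on $[1/2,1/q']$, and

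$$b_q(1/q')=\pi(1-1/q)^{q-1}.$$

*Proof:* The first claim follows from (13). The upper bound follows from Theorem 1, since $n^\theta E(d,n)=[\Phi h^{\theta-1/2}](t_n)^d$. For the lower bound, given $t$, take $n=\lceil h(t)^d\rceil\le2h(t)^d$. Lemma 1(iii) gives $n^\theta E(d,n)\ge\frac12[\Phi h^{\theta-1/2}](t)^d$, and Theorem 1 applies.

The values of $b_q$ for $\theta\le1/2$ and $\theta=1/q'$ come from Lemma 1. The function $\log b_q$ is a finite supremum of affine functions of $\theta$, in the sense that its values are finite on $[0,1/q']$. It is therefore convex and lower semicontinuous, hence continuous on that interval.

For $q>2$ and $\theta>1/2$, the derivative of $\log(\Phi h^{\theta-1/2})$ is

$$\Big(\theta-\frac12-\frac1{2a(t)}\Big)(\log h)'(t),$$

which is positive for small $t>0$. Thus $b_q(\theta)>b_q(1/2)$, and convexity gives strict monotonicity. ■

So, with $\kappa(n)=n^{-\theta}$, approximation of the unit ball is hyper-tractable for $b>b_q(\theta)$ and tractable for $b=b_q(\theta)$. For $b<b_q(\theta)$, every valid $\xi(d)$ grows exponentially. By homogeneity, balls of radii $r_d$ admit a tractable bound with this $\kappa$ exactly when $r_d(b_q(\theta)/b)^{d/2q}$ is polynomially bounded. In particular, the threshold $\pi/2$ found in [1] for $q=2$ cannot be lowered.

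For $q>2$, the best factor exceeds the norm of one unit by $(q\,b_q(\theta)/\pi)^{d/2q}$, up to the factors in Corollary 2. This is exponential in $d$ for every $\theta>1/2$. At $\theta=1/q'$ it equals

$$\left(\frac{q^{1/q}}{(q')^{1/q'}}\right)^{d/2},$$

the reciprocal of the Babenko–Beckner constant in the Hausdorff–Young inequality [20]. Equivalently, the constant $\|\hat K\|_{q'}$ in Corollary 1 is tight for Gaussians, up to $O(\sqrt q\,d^7)$.

The width $b=1$ satisfies $\pi/q<1<\pi/e<b_q(1/q')$ whenever $q>\pi$. For such $q$, its largest tractable exponent lies strictly between $1/2$ and $1/q'$. For $q=4$, numerical evaluation gives about $0.72$. For comparison, the exponent is $1/4$ in [1], $1/2$ in [3], and $3/4$ when $d$ is held fixed.

Table I lists the estimates.

**TABLE I. Factorized bounds for $B(G_d(b))$ in $\mathcal L^q(\mathbb R^d)$, $2<q<\infty$**

| $\kappa(n)$ | exponential part of the best $\xi(d)$ | tractable exactly when | upper bound |
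|---|---|---|---|
| $n^{-1/q}$ | $(\pi/qb)^{d/2q}$ | $b\ge\pi/q$ | [1] |
| $n^{-1/2}$ | $(\pi/qb)^{d/2q}$ | $b\ge\pi/q$ | [3] |
| $n^{-\theta}$, $\frac12<\theta<\frac1{q'}$ | $(b_q(\theta)/b)^{d/2q}$ | $b\ge b_q(\theta)$ | Corollary 2 |
| $n^{-1/q'}$ | $(\pi/b)^{d/2q}(q')^{-d/2q'}$ | $b\ge\pi(1-1/q)^{q-1}$ | Corollary 2 |
| $n^{-\theta}$, $\theta>\frac1{q'}$ | no finite $\xi(d)$ | never | none |

## VII. Remarks

For $1<q\le2$ there is no trade-off. The bound [1, Cor. 1(ii)] is then $2^{1+1/q}(\pi/qb)^{d/2q}n^{-1/q'}$. By (13), it is tight within a factor of $8$ for all $d$ and $n$.

The two ends of the range $2\le q\le\infty$ do not reveal the trade-off either. At $q=2$, the interval $[1/2,1/q']$ is a single point. At $q=\infty$, the Babenko–Beckner constant equals $1$, which agrees with the polynomial dependence on $d$ in [4].

For $d\ge30$ and $n\le d^d$, Theorems 1 and 4 show that freedom to choose widths, radial profiles, or perceptron activations reduces the worst-case error by at most $O(\sqrt q\,d^7)$. The networks built in Theorem 2 use one width and sums of units with weights $\pm1/n$.

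Some questions remain. We have not tried to minimize the power $d^7$, and we do not know the exact polynomial factor. For $n>d^d$, our lower bound covers only the fixed-width dictionary. Finally, the lower bounds concern errors over all of $\mathbb R^d$, and bounded domains may have different critical widths.
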